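\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tT}{\tilde{\mathcal{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qmax}{Q_{\max}}
\newcommand{\rmax}{R_{\max}}
\newcommand{\dapp}{\delta_{\mathrm{approx}}}
\DeclareMathOperator{\val}{val}

\title{$Q$ in One Move:\\ A Short Proof of the Finite-Sample Bound for Online Fitted $Q$-Iteration in Continuous-Action Zero-Sum Markov Games}
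\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitted $Q$-iteration learns the value of a zero-sum Markov game through repeated least-squares regression. \citet{gupta2026} recently bounded its finite-sample error for games with continuous states and actions. Their proof combines three concentration estimates, a cover of the action space, and an expansion of the error across all iterations into nested suprema and expectations. We give a proof that consists of one application of Hoeffding's inequality and one induction step. The key observation is that the discounted concentrability coefficient satisfies a Bellman inequality of its own. As a result, the error bound, stated for all evaluation distributions at once, serves as its own induction hypothesis. The argument recovers the original theorem in full, with smaller constants and with the square root of the concentrability coefficient in place of the coefficient itself.
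\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the accuracy of fitted $Q$-iteration in discounted two-player zero-sum Markov games with \emph{continuous} states and actions. Each iteration solves a regression problem, and so controls an error on average under the sampling distribution. The next iteration evaluates the fitted function at actions chosen by a minimax solver, and an average says nothing directly about those actions. Moreover, the errors accumulate along state distributions that drift away from the sampled one. \citet[Theorem~1]{gupta2026} overcome both difficulties for Lipschitz games with convex-concave function approximation. They bound the distance from the learned $Q$-function to the fixed point $Q^*$ of the minimax Bellman operator.

In this work, we prove their theorem while looking at only one transition. Let $c_0(\rho)$ be the largest density ratio between a state distribution $\rho$ and the sampled states, and let $C_\rho$ be the discounted concentrability coefficient of $\rho$. If $\rho P^\pi$ is the state distribution after one move of a joint policy $\pi$, then a shift of the index in the definition of $C_\rho$ gives
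\begin{equation}\label{eq:key}
(1-\gamma)\,c_0(\rho)+\gamma\,C_{\rho P^\pi}\le C_\rho .
\end{equation}
The error of a new iterate under $\rho$ splits in the same way. One part is the latest regression error, whose cost is governed by $c_0(\rho)$. The other is $\gamma$ times the error of the previous iterate under $\rho P^\pi$. A bound in terms of $C_\rho$ that holds for every $\rho$ therefore passes from each iterate to the next.

The only earlier proof of the theorem that we know of is the original one. It follows the usual treatment of discounted concentrability, in which the error recursion is unrolled and each term undergoes its own change of measure \citep{munos2007,munos2008,perolat2015,fan2020}. The two works closest to our argument both concern a single agent. From \citet[Appendix~C]{chen2019} we take the idea of a one-step recursion in which the evaluation distribution changes. Their analysis has finitely many actions and needs a single density bound for all reachable distributions, which may not exist here (Remark~\ref{rem:uniform}). From \citet[Lemma~11]{haussmann2026} we take the device of averaging a deterministic action over a small ball before changing measure. They apply it to an unrolled formula for the policy loss, and a related use of Lipschitz continuity goes back to \citet{antos2007}. Our regression step is the textbook uniform-deviation argument \citep{gyorfi2002}. We prove each borrowed step in the form we need. What we add is the following:
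\begin{itemize}
\item \textbf{Contribution 1.} We use \eqref{eq:key} to replace multi-step error propagation by a direct induction. This yields a short, self-contained proof of the theorem of \citet{gupta2026}, with no unrolled recursion, no cover of the action space, and no variance estimates.
\item \textbf{Contribution 2.} The same proof gives a sharper bound. Concentrability enters through a square root, and it multiplies neither the oracle error nor the Lipschitz term.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} All functions and policies are Borel measurable. We write $\mathcal P(\mathcal X)$ for the probability measures on $\mathcal X$, $\|f\|_{2,\sigma}=(\int f^2\,d\sigma)^{1/2}$, $\lambda$ for Lebesgue measure, and $\cB(a,\eta)$ for the Euclidean ball with center $a$ and radius $\eta$.

A game is a tuple $(\cS,\cU,\cV,P,r,\gamma)$ with $\gamma\in(0,1)$. In state $s\in\cS$, the minimizer chooses $u\in\cU$ and the maximizer chooses $v\in\cV$. Their joint action is $a=(u,v)\in\cA:=\cU\times\cV$, the reward is $r(s,a)$, and the next state has law $P(\cdot\mid s,a)$. We call $f:\cS\times\cA\to\mathbb R$ \emph{$L$-Lipschitz in the actions} if
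\[
|f(s,u,v)-f(s,u',v')|\le L\big(\|u-u'\|_2+\|v-v'\|_2\big)\quad\text{for all }s,u,v,u',v'.
\]
For bounded $h:\cS\to\mathbb R$, put $Ph(s,a)=\int h(s')\,P(ds'\mid s,a)$. A \emph{policy} is a map $\pi:\cS\to\cA$, and $\rho P^\pi$ is the law of the next state when $s\sim\rho$ and $\pi(s)$ is played.

For bounded $Q$ that is continuous in the actions, the minimax Bellman operator is
\[
\cT Q=r+\gamma P(\val Q),\qquad (\val Q)(s)=\min_{u\in\cU}\max_{v\in\cV}Q(s,u,v).
\]
Since $\min\max$ is monotone and commutes with adding constants,
\begin{equation}\label{eq:nonexp}
|\val Q-\val Q'|(s)\le\sup_{a\in\cA}|Q-Q'|(s,a).
\end{equation}
Under the assumptions below, $\cT$ preserves boundedness and continuity in the actions (see \eqref{eq:lip}), and by \eqref{eq:nonexp} it is a $\gamma$-contraction in the sup norm, as in \citet{shapley1953}. Its unique fixed point $Q^*$ is continuous in the actions and satisfies $\|Q^*\|_\infty\le\|r\|_\infty/(1-\gamma)$.

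\section{Online Minimax Fitted $Q$-Iteration}\label{sec:fqi}

Algorithm~\ref{alg:fqi} is the procedure analyzed by \citet{gupta2026}. It uses a function class $\cF$, a sampling distribution $\sigma\in\mathcal P(\cS\times\cA)$ with state marginal $\sigma_\cS$, and an oracle that returns an approximate saddle point $\mathcal O_\epsilon(s,Q)\in\cA$ of $Q(s,\cdot)$. We denote the value at that point by $W_Q(s)=Q(s,\mathcal O_\epsilon(s,Q))$. As in their work, the regression minimum is attained, and it is understood that the oracle and the minimizer are chosen measurably.

\begin{algorithm}[h]
\caption{Online Minimax Fitted $Q$-Iteration \citep{gupta2026}}\label{alg:fqi}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $Q_0\in\cF$, number of iterations $K\ge1$, batch size $n\ge1$.
\For{$k=0,\dots,K-1$}
\State Draw $n$ fresh independent transitions $x_i=(s_i,a_i)\sim\sigma$, $s_i'\sim P(\cdot\mid x_i)$.
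\State Set $y_i=r(x_i)+\gamma W_{Q_k}(s_i')$.
\State Let $Q_{k+1}$ minimize $\hat\ell(f)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2$ over $f\in\cF$.
\EndFor
\State \textbf{Output:} $Q_K$.
\end{algorithmic}
\end{algorithm}

\paragraph{Sources of error.} The oracle is inexact, so the regression aims at $\tT Q:=r+\gamma PW_Q$ and not at $\cT Q$. This target may lie outside $\cF$, by an amount
\[
\dapp:=\sup_{Q\in\cF}\inf_{f\in\cF}\|f-\tT Q\|_{2,\sigma}.
\]
Finally, the sampling error depends on the covering number $N(\eta)=N(\cF,\eta,\|\cdot\|_\infty)$. Our proof applies whether or not the centers of a cover are required to lie in $\cF$.

Each of the following assumptions is implied by the one with the same number in \citet{gupta2026}.

\begin{assumption}[Spaces]\label{as:spaces}
$\cS$, $\cU$ and $\cV$ are compact subsets of Euclidean spaces.
\end{assumption}

\begin{assumption}[Reward]\label{as:reward}
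$\|r\|_\infty\le\rmax$, and $r$ is $L_r$-Lipschitz in the actions.
\end{assumption}

\begin{assumption}[Dynamics]\label{as:dyn}
For every Borel set $E\subset\cS$, the function $P(E\mid\cdot)$ is $L_P$-Lipschitz in the actions.
\end{assumption}

\begin{assumption}[Exploration]\label{as:explore}
Under $\sigma$, the action has a conditional Lebesgue density satisfying $p(a\mid s)\ge c>0$ for all $(s,a)\in\cS\times\cA$.
\end{assumption}

\begin{assumption}[Action Space Regularity]\label{as:volume}
$V(\eta):=\inf_{a\in\cA}\lambda(\cB(a,\eta)\cap\cA)>0$ for every $\eta>0$.
\end{assumption}

\begin{assumption}[Function Approximation]\label{as:class}
Every $Q\in\cF$ is $L_\cF$-Lipschitz in the actions and satisfies $\|Q\|_\infty\le\qmax$, where $\qmax\ge\rmax/(1-\gamma)$.
\end{assumption}

\begin{assumption}[Minimax Oracle]\label{as:oracle}
For all $s\in\cS$ and $Q\in\cF$, the pair $(\tilde u,\tilde v)=\mathcal O_\epsilon(s,Q)$ satisfies $\max_vQ(s,\tilde u,v)-\min_uQ(s,u,\tilde v)\le\epsilon$.
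\end{assumption}

If $\|h\|_\infty\le\qmax$, then $Ph=-\qmax+\int_{-\qmax}^{\qmax}P(\{h>t\}\mid\cdot)\,dt$. For such $h$, Assumptions~\ref{as:reward} and~\ref{as:dyn} therefore show that
\begin{equation}\label{eq:lip}
r+\gamma Ph\ \text{ is }\ (L_r+2\gamma\qmax L_P)\text{-Lipschitz in the actions.}
\end{equation}
We set $L:=L_\cF+L_r+2\gamma\qmax L_P$. The concentrability coefficients of $\rho\in\mathcal P(\cS)$ are
\[
c_j(\rho)=\sup_{\pi^1,\dots,\pi^j}\left\|\frac{d(\rho P^{\pi^1}\cdots P^{\pi^j})}{d\sigma_\cS}\right\|_\infty,
\qquad
C_\rho=(1-\gamma)\sum_{j=0}^\infty\gamma^jc_j(\rho).
\]
Here $c_0(\rho)=\|d\rho/d\sigma_\cS\|_\infty$, and a norm is infinite when the density does not exist.

\begin{assumption}[Discounted Concentrability]\label{as:conc}
$C_{\sigma_\cS}<\infty$.
\end{assumption}

We state the bound first in the form suited to induction.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:spaces}--\ref{as:oracle} hold. Fix $\delta\in(0,1)$ and $\eta_1,\eta_2>0$, and let
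\[
\zeta:=\sqrt{\dapp^2+4\qmax^2\sqrt{\frac{2\log(2KN(\eta_1)/\delta)}{n}}+16\qmax\eta_1}\,.
\]
With probability at least $1-\delta$, for all $0\le k\le K$ and all $\rho\in\mathcal P(\cS)$ with $C_\rho<\infty$,
\[
\E_{s\sim\rho}\Big[\sup_{a\in\cA}|Q_k-Q^*|(s,a)\Big]\le2\qmax\gamma^k+\frac1{1-\gamma}\left(\gamma\epsilon+\frac{L\eta_2}{\sqrt2}+\zeta\sqrt{\frac{C_\rho}{cV(\eta_2/2)}}\right).
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof. A term-by-term comparison, carried out in Appendix~\ref{app:cor}, then gives the original statement with its exact constants.

\begin{corollary}[Theorem~1 of \citealp{gupta2026}]\label{cor:source}
Suppose Assumptions~\ref{as:spaces}--\ref{as:conc} hold and $c_0(\rho)\le C_{\rho,\sigma}<\infty$. Fix $\delta\in(0,1)$ and $\eta_1,\eta_2>0$. With probability at least $1-\delta$,
\begin{align*}
&\E_{s\sim\rho}\Big[\sup_{u\in\cU,v\in\cV}|Q_K-Q^*|\Big]\le2\qmax C_{\rho,\sigma}\gamma^K+\frac{\sqrt6\,C_{\sigma_\cS}C_{\rho,\sigma}(L_\cF+L_r+2\gamma\qmax L_P)\eta_2}{1-\gamma}\\
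&\quad+\frac{2C_{\sigma_\cS}C_{\rho,\sigma}}{(1-\gamma)\sqrt{cV(\eta_2/2)}}\left(\gamma\epsilon+\sqrt{\dapp^2+5\Delta_n+4\qmax^2\sqrt{\frac{\log(3K/\delta)}{2n}}+6\qmax\eta_1}\right),
\end{align*}
where
\[
\Delta_n=4\qmax^2\sqrt{\frac{2\log(6KN(\eta_1)/\delta)}{n}}+\frac{8\qmax^2\log(6KN(\eta_1)/\delta)}{3n}+2\qmax\eta_1 .
\]
\end{corollary}

\citet{gupta2026} also assume convex spaces, continuity in the state, an explicit lower bound on $V$, a convex-concave class $\cF$, and a pure saddle point for $Q^*$. These conditions serve, among other things, to make the oracle available and to give $Q^*$ its meaning as an equilibrium value. The error bound does not otherwise need them.

\paragraph{Comparison with the original proof.} The original argument has three stages.
\begin{enumerate}
\item It splits the regression error into three empirical terms, and bounds them by two uniform Bernstein estimates and a Hoeffding estimate. We apply Hoeffding's inequality once, to the loss that the algorithm minimizes.
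\item It bounds the supremum of each Bellman residual over the actions through a cover of $\cA$. We need the residual only along one policy at a time. A single change of measure then handles states and actions together.
\item It unrolls $K$ levels of alternating suprema and expectations, compares each resulting term with a coefficient $c_j(\sigma_\cS)$, and finally passes from $\sigma_\cS$ to $\rho$. Inequality~\eqref{eq:key} replaces this whole stage.
\end{enumerate}
The square root on $C_\rho$ is familiar from $L_2$ analyses with finitely many actions \citep{munos2007}. Here it comes from applying concavity to \eqref{eq:key}.

\begin{remark}[Uniform Concentrability]\label{rem:uniform}
If $\sup_jc_j(\rho)$ were finite, one could use the same bound for all reachable distributions, as \citet{chen2019} do. Assumption~\ref{as:conc} does not provide this. Take $\cS=[0,1]$ with $\sigma_\cS$ uniform, and let $s'=\theta s$ regardless of the actions, where $\gamma<\theta<1$. Then $c_j(\sigma_\cS)=\theta^{-j}$ is unbounded, while $C_{\sigma_\cS}=(1-\gamma)/(1-\gamma/\theta)$ is finite. This is why our induction hypothesis varies with $\rho$.
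\end{remark}

\section{Conclusion}

The finite-sample bound for online minimax fitted $Q$-iteration follows from a standard regression estimate and the analysis of a single Bellman update. The discounted concentrability coefficient already accounts for all later transitions, and inequality~\eqref{eq:key} lets an induction use this directly. The resulting bound has a better dependence on concentrability, while its dependence on the batch size and the action dimension is unchanged. The induction uses the data only through the estimate $\|Q_{k+1}-\tT Q_k\|_{2,\sigma}\le\zeta$, so any sharper regression guarantee can be substituted for Lemma~\ref{lem:reg}.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We bound the regression residuals $g_k:=Q_{k+1}-\tT Q_k$ and then run the induction. We may assume $N(\eta_1)<\infty$, since otherwise the bound is infinite.

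\subsection{A Concentration Inequality}

\begin{fact}[\citealp{hoeffding1963}]\label{fact:hoeffding}
Let $Z_1,\dots,Z_n$ be i.i.d.\ with values in $[0,M]$, and let $\beta\in(0,1)$. With probability at least $1-\beta$,
\[
\Big|\frac1n\sum_{i=1}^nZ_i-\E Z_1\Big|\le M\sqrt{\frac{\log(2/\beta)}{2n}} .
\]
\end{fact}

\subsection{Per-iteration Error Bound}

\begin{lemma}\label{lem:reg}
With probability at least $1-\delta$, we have $\|g_k\|_{2,\sigma}\le\zeta$ for all $0\le k<K$.
\end{lemma}

\begin{proof}
Fix $k$ and condition on the earlier batches. The pairs $(x_i,y_i)$ are then i.i.d., with $|y_i|\le\rmax+\gamma\qmax\le\qmax$ and $\E[y_i\mid x_i]=\tT Q_k(x_i)$. Hence the expected loss $\ell(f):=\E(f(x_1)-y_1)^2$ equals $\|f-\tT Q_k\|_{2,\sigma}^2$ plus a constant independent of $f$.

Take a minimal $\eta_1$-cover of $\cF$. Truncating its members to $[-\qmax,\qmax]$ leaves it a cover and puts their squared losses in $[0,4\qmax^2]$. By Fact~\ref{fact:hoeffding} and a union bound, with probability at least $1-\delta/K$,
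\[
|\hat\ell-\ell|\le t:=4\qmax^2\sqrt{\frac{\log(2KN(\eta_1)/\delta)}{2n}}\qquad\text{on the cover.}
\]
Replacing $f\in\cF$ by a nearest member of the cover changes each of $\hat\ell(f)$ and $\ell(f)$ by at most $4\qmax\eta_1$. Thus $|\hat\ell-\ell|\le t+8\qmax\eta_1$ on $\cF$. Since $Q_{k+1}$ minimizes $\hat\ell$,
\[
\ell(Q_{k+1})\le\inf_{f\in\cF}\ell(f)+2t+16\qmax\eta_1 .
\]
Cancelling the constant gives $\|g_k\|_{2,\sigma}^2\le\dapp^2+2t+16\qmax\eta_1=\zeta^2$. A union bound over $k$ finishes the proof.
\end{proof}

\subsection{Induction Across Iterations}

Fix data for which the conclusion of Lemma~\ref{lem:reg} holds. Put
\[
e_k(s)=\sup_{a\in\cA}|Q_k-Q^*|(s,a),\qquad b=\gamma\epsilon+\frac{L\eta_2}{\sqrt2},\qquad\kappa=\frac{\zeta}{\sqrt{cV(\eta_2/2)}} .
\]
By continuity in the actions, the supremum may be taken along a fixed dense sequence in $\cA$, so $e_k$ is measurable. The theorem asserts that
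\begin{equation}\label{eq:hyp}
\E_\rho[e_k]\le2\qmax\gamma^k+\frac{b+\kappa\sqrt{C_\rho}}{1-\gamma}\qquad\text{for every $\rho$ with $C_\rho<\infty$.}
\end{equation}
This holds for $k=0$ because $e_0\le2\qmax$. Assume it for some $k<K$, and fix a distribution $\rho$ with $C_\rho<\infty$ and a policy $\pi$.

\paragraph{One Bellman update.} Let $(\tilde u,\tilde v)=\mathcal O_\epsilon(s,Q_k)$. Both $W_{Q_k}(s)$ and $(\val Q_k)(s)$ lie between $\min_uQ_k(s,u,\tilde v)$ and $\max_vQ_k(s,\tilde u,v)$, so they differ by at most $\epsilon$. With \eqref{eq:nonexp}, this gives $|W_{Q_k}-\val Q^*|\le\epsilon+e_k$. Since $Q_{k+1}-Q^*=g_k+\gamma P(W_{Q_k}-\val Q^*)$, we obtain
\begin{equation}\label{eq:step}
|Q_{k+1}-Q^*|\le|g_k|+\gamma\epsilon+\gamma Pe_k .
\end{equation}

\paragraph{One change of measure.} Draw $s\sim\rho$, and then draw $a$ uniformly from $\cB(\pi(s),\eta_2/2)\cap\cA$. By \eqref{eq:lip}, $g_k$ is $L$-Lipschitz in the actions, so $|g_k(s,\pi(s))-g_k(s,a)|\le\sqrt2L\cdot\eta_2/2$. The conditional density of $a$ is at most $1/V(\eta_2/2)$, whereas $p(a\mid s)\ge c$. Hence the law of $(s,a)$ has density at most $c_0(\rho)/(cV(\eta_2/2))$ with respect to $\sigma$. By Cauchy--Schwarz and Lemma~\ref{lem:reg},
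\begin{equation}\label{eq:smooth}
\E_{s\sim\rho}|g_k(s,\pi(s))|\le\frac{L\eta_2}{\sqrt2}+\sqrt{\E[g_k(s,a)^2]}\le\frac{L\eta_2}{\sqrt2}+\kappa\sqrt{c_0(\rho)} .
\end{equation}

\paragraph{Closing the induction.} Let $\rho'=\rho P^\pi$. Any distribution reachable from $\rho'$ in $j$ moves is reachable from $\rho$ in $j+1$ moves, so $c_j(\rho')\le c_{j+1}(\rho)$. Multiplying by $(1-\gamma)\gamma^{j+1}$ and summing over $j\ge0$ gives $\gamma C_{\rho'}\le C_\rho-(1-\gamma)c_0(\rho)$, which is \eqref{eq:key}. In particular $C_{\rho'}<\infty$. We now use \eqref{eq:step} and \eqref{eq:smooth}, then \eqref{eq:hyp} for $\rho'$, and finally concavity of the square root together with \eqref{eq:key}:
\begin{align*}
\E_{s\sim\rho}|Q_{k+1}-Q^*|(s,\pi(s))
&\le b+\kappa\sqrt{c_0(\rho)}+\gamma\,\E_{\rho'}[e_k]\\
&\le2\qmax\gamma^{k+1}+\frac{b+\kappa\big((1-\gamma)\sqrt{c_0(\rho)}+\gamma\sqrt{C_{\rho'}}\big)}{1-\gamma}\\
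&\le2\qmax\gamma^{k+1}+\frac{b+\kappa\sqrt{C_\rho}}{1-\gamma}.
\end{align*}
The last line does not depend on $\pi$. Given $\tau>0$, let $\pi(s)$ be the first term $a$ of the dense sequence with $|Q_{k+1}-Q^*|(s,a)>e_{k+1}(s)-\tau$. This policy is measurable, and it makes the left side at least $\E_\rho[e_{k+1}]-\tau$. Letting $\tau\to0$ proves \eqref{eq:hyp} for $k+1$. \qed

\section{Proof of Corollary~\ref{cor:source}}\label{app:cor}

Put $D=C_{\rho,\sigma}C_{\sigma_\cS}$. Transition kernels preserve the inequality $\rho\le C_{\rho,\sigma}\sigma_\cS$ between measures, so $C_\rho\le D$. A probability density with respect to $\sigma_\cS$ has essential supremum at least $1$, so both factors of $D$ are at least $1$, and $\sqrt{C_\rho}\le D$. Also $cV(\eta_2/2)\le c\lambda(\cA)\le1$. Theorem~\ref{thm:main} with $k=K$ therefore gives, with probability at least $1-\delta$,
\[
\E_\rho[e_K]\le2\qmax\gamma^K+\frac{L\eta_2}{\sqrt2\,(1-\gamma)}+\frac{D\,(\gamma\epsilon+\zeta)}{(1-\gamma)\sqrt{cV(\eta_2/2)}} .
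\]
Finally, $5\Delta_n\ge4\qmax^2\sqrt{2\log(2KN(\eta_1)/\delta)/n}+10\qmax\eta_1$, so $\zeta^2\le\dapp^2+5\Delta_n+6\qmax\eta_1$. Each of the three terms above is thus at most the corresponding term in Corollary~\ref{cor:source}. \qed

\end{document}
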